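# The Limiting Prior of Statistical Games

Claude

*Autonomous unpublished manuscript*

### Least favourable priors in the large deviation regime

**Abstract.** In a statistical game Nature picks a parameter, and an experimenter acts after $N$ independent observations. We study Nature's equilibrium prior as $N\to\infty$, for compact families of positive densities with an integrable envelope and a broad class of regrets. The limit is governed by a variational problem which sees the regret only through the sets of parameters that no single action can serve. Suppose that this problem has a unique solution. For non-lattice data the equilibrium priors converge to it along sample sizes of density one, and along all sample sizes in identifiable games. For lattice exponential families they can oscillate forever, but under an irrationality condition their averages converge to it. We apply the result to Konczer's Binomial games, to the cost of using another prior, and to a characterization of Jeffreys' prior.

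## 1 Brief introduction

> *Non-informative priors do not exist.*
> From the title of a dialogue with J. M. Bernardo [2]

Konczer [1] proposed to obtain priors as equilibrium strategies of Nature, and asked whether an objective prior can arise in this way. The difficulty is that such a prior depends on the sample size and on the experimenter's utility. For two biased coins he derived a formula that approximates the prior for large samples. He also found evidence that the prior does not converge to this formula, but oscillates near it.

The first and main part of this work treats general decision problems. The parameter set is any compact metric space, the action set may be infinite, and no smoothness is required. Under the assumptions of Section 2.1 we define the *Chernoff priors* of a game by a variational problem, and relate them to the equilibrium priors (Theorem 2.1). When the Chernoff prior is unique, the conclusions are as follows.

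- For non-lattice data it is the limit of the equilibrium priors along a set of sample sizes of density one. In identifiable games it is the limit along all sample sizes.
- For lattice exponential families whose critical mean satisfies an irrationality condition, it is the limit of the averages of the equilibrium priors.

In both cases the numerical values of the regret disappear from the answer.

Section 3 returns to the coins. When their critical frequency is irrational, Konczer's approximation is exactly the long-run average of the oscillating priors. We also prove his Conjecture 4.2. His Conjecture 4.1 holds in the irrational case and can fail in the rational one.

Section 4 asks how well a Bayesian can do, who must use one prior for every sample size. For non-lattice identifiable games with finitely many parameters and a unique Chernoff prior, we compute her exact asymptotic disadvantage. We then consider non-lattice exponential families with one parameter. A continuous positive prior is asymptotically minimax for all separated one-sided tests exactly when it is Jeffreys' prior and the family is Gaussian, Gamma or Tweedie of order $3/2$.

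Earlier work and limitations are discussed in Section 5. The proofs are in the appendices.

## 2 General statistical games

### 2.1 Description of the game

**Definition 2.1 (General statistical game).** Player 2 chooses $\theta$ from a compact metric space $\Theta$. Player 1 observes $N$ independent draws from $P_\theta$ and chooses an action $a\in\mathcal A$. She pays Player 2 the regret $L(\theta,a)\in[0,\infty]$, which is Borel in $\theta$.

A *conflict* is a nonempty finite set $S\subset\Theta$ with $\inf_a\max_{\theta\in S}L(\theta,a)>0$.

**Standing assumptions:**

- **(M)** The laws $P_\theta$ have densities $p_\theta(x)>0$ with respect to a $\sigma$-finite measure $\lambda$, continuous in $\theta$ for every $x$. With $\overline p=\max_\theta p_\theta$ and $\underline p=\min_\theta p_\theta$,
$$\int\overline p\,\bigl(1+\log(\overline p/\underline p)\bigr)\,d\lambda<\infty .$$
- **(R1)** There is a conflict. If a nonempty set $T\subset\Theta$ contains no conflict, then $\inf_a\sup_{\theta\in T}L(\theta,a)=0$.
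- **(R2)** Actions can be hedged. For every $a$ and $\varepsilon\in(0,1)$ there is an action $a'$ with $L(\cdot,a')\le\min\{L(\cdot,a)+\varepsilon,\ K(\varepsilon)\}$. Here $K\ge1$ is a fixed function with $\log K(\varepsilon)=o(\log(1/\varepsilon))$ as $\varepsilon\to0$.

The second part of (R1) holds if $L$ depends on $\theta$ only through finitely many scenarios. By the finite intersection property, it also holds if $\mathcal A$ is compact and $L$ is lower semicontinuous in $a$.

Every bounded regret satisfies (R2). So does the logarithmic regret of betting on finitely many scenarios, since any bet can be mixed with the uniform one. The Binomial Fisher and Bayesian games of [1] are therefore covered, together with their isoelastic versions with risk aversion $\gamma<1$.

**Equilibrium priors:** For a finite measure $w$ on $\Theta$, write $\langle w,f\rangle=\int f\,dw$ and $|w|=w(\Theta)$. Let $p^N_x(\theta)=\prod_{i\le N}p_\theta(x_i)$, and let $\Delta(S)$ be the set of priors on $S$, with the weak topology. Put
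$$U(w)=\inf_a\langle w,L(\cdot,a)\rangle,\qquad R_N(w)=\int U(w\,p^N_x)\,d\lambda^N(x),\qquad V_N=\sup_{\pi\in\Delta(\Theta)}R_N(\pi).$$
Thus $R_N(\pi)$ is the Bayes regret of $\pi$. We call $\pi_N\in\Delta(\Theta)$ a sequence of *equilibrium priors* if $R_N(\pi_N)/V_N\to1$. This includes Player 2's strategies in any sequence of Nash equilibria.

### 2.2 Chernoff priors

For a prior $\pi$, form the geometric mean of the densities and normalize it:
$$g_\pi=\exp\int\log p_\theta\,d\pi(\theta),\qquad J(\pi)=-\log\int g_\pi\,d\lambda,\qquad dQ_\pi=e^{J(\pi)}g_\pi\,d\lambda .$$
Let $D$ denote relative entropy. For any two priors $\pi,\pi'$ and $Q=Q_{\pi'}$, Fubini's theorem gives
$$\int D(Q\|P_\theta)\,d\pi(\theta)=J(\pi)+D(Q\|Q_\pi).\tag{1}$$
The quantity $J$ is the umlaut information of [3]. It is obtained from the variational formula for mutual information by exchanging the arguments of $D$.

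For a nonempty closed set $S$ let $C(S)=\max_{\Delta(S)}J$. Let $\mathcal C$ be the closure of the family of conflicts in the Hausdorff metric, and put
$$E=\min_{S\in\mathcal C}\ \max_{\pi\in\Delta(S)}J(\pi).\tag{2}$$

**Definition 2.2 (Chernoff prior).** A prior $\pi$ is a *Chernoff prior* if $\pi\in\Delta(S)$ and $J(\pi)=C(S)=E$ for some $S\in\mathcal C$. Its law $Q_\pi$ is called *critical*. The closed convex hull of the Chernoff priors is denoted by $\mathcal K$.

**Lattice and non-lattice models:** Fix $\theta_0$, and regard $\ell(x)=\log(p_\cdot(x)/p_{\theta_0}(x))$ as an element of the Banach space of continuous functions on $\Theta$. Let $Z$ be the support of its law under $P_{\theta_0}$. The model is *non-lattice* if the closure of the additive group generated by $Z-Z$ is a linear space.

For two parameters this is the usual non-lattice condition on the log-likelihood ratio. It also holds if $\lambda$ is Lebesgue measure on a connected open subset of $\mathbb R^d$ and $\nabla_x\ell$ is jointly continuous in $(x,\theta)$. In that case the closed group contains all directional derivatives $\lim_n n(\ell(x+u/n)-\ell(x))$, and equals their closed span.

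The model is a *lattice exponential family* if $\ell(x)(\theta)=\eta(\theta)\cdot T(x)-\psi(\theta)$ with $\eta,\psi$ continuous and $T(x)\in\mathbb Z^d$. We require that the differences of the values which $T$ takes with positive probability generate $\mathbb Z^d$.

**Identifiable games:** A game is *identifiable* if one of the following holds.

- **(I1)** The map $\pi\mapsto Q_\pi$ is injective.
- **(I2)** $E>0$, the set $\Theta$ is partitioned into finitely many closed scenarios, and the conflicts are exactly the finite sets that meet at least two scenarios.

Condition (I2) covers guessing or betting on finitely many separated composite hypotheses.

### 2.3 Main theorem on the limiting prior

**Theorem 2.1 (Limiting prior).** Assume (M), (R1) and (R2), and let $\pi_N$ be equilibrium priors. Then $V_N=e^{-NE+o(N)}$, and the following hold.

**(a)** If the model is non-lattice, there is a set of integers of density one along which every limit point of $\pi_N$ lies in $\mathcal K$. If the game is also identifiable, every limit point of the whole sequence lies in $\mathcal K$.

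**(b)** Let the model be a lattice exponential family with a single critical law $Q$. Suppose that $\tau=\int T\,dQ$ exists and that $1,\tau_1,\dots,\tau_d$ are linearly independent over $\mathbb Q$. Then every limit point of $\frac1n\sum_{N\le n}\pi_N$ lies in $\mathcal K$.

In particular, if there is only one Chernoff prior $\pi^*$, these sequences converge weakly to $\pi^*$.

The proof is given in Appendix A.

### 2.4 Examples

**Two members of an exponential family:** Let $p_\eta=e^{\eta T-\psi(\eta)}$ and $\Theta=\{a,b\}$, where $a<b$ are interior natural parameters and $\Theta$ is the only conflict. Then $J(\pi)=\pi_a\psi(a)+\pi_b\psi(b)-\psi(\pi_aa+\pi_bb)$, so
$$\pi^*=\Bigl(\frac{b-c}{b-a},\frac{c-a}{b-a}\Bigr),\qquad\text{where }\ \psi'(c)=\frac{\psi(b)-\psi(a)}{b-a}.\tag{3}$$

**Poisson counts:** For means $\lambda_A<\lambda_B$, the critical mean is $\tau=(\lambda_B-\lambda_A)/\log(\lambda_B/\lambda_A)$. It is irrational whenever both means are rational. The averaged equilibrium weight of scenario A then tends to $\log(\lambda_B/\tau)/\log(\lambda_B/\lambda_A)$.

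**Excluding a Gaussian mean:** For $P_\theta=\mathcal N(\theta,I)$, the quantity $J(\pi)$ is half the total variance of $\pi$. Let $\Theta$ consist of the vertices of an acute triangle with angles $A_1,A_2,A_3$, and ask Player 1 to name one vertex that is *not* the mean. The only conflict is $\Theta$. The equilibrium priors converge to the barycentric coordinates of the circumcentre, which are proportional to $\sin2A_i$.

### 2.5 Interpretation of the results

**Independence of the utility:** The regret enters (2) only through its conflicts. Guessing a scenario, betting on it with logarithmic utility, and paying unequal penalties for different mistakes all lead to the same Chernoff priors.

**Why a geometric mean appears:** Informally, the samples that carry the Bayes regret look like draws from a critical law $Q$. Changing one observation therefore has almost no effect on the regret, once likelihoods are measured relative to $Q$. But changing an observation is the same as reweighting the prior. Player 2 could profit from such a reweighting unless the geometric mean of her prior is $Q$.

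For lattice data these reweightings are too coarse to force the conclusion. Arbitrarily small ones become available when the sample size may also change, which is why an average over $N$ appears in (b).

## 3 Binomial games

**Notation:** Following [1], let the two coins have biases $0<x_A<x_B<1$, and put
$$\beta=\log\frac{x_B(1-x_A)}{x_A(1-x_B)},\qquad x_0=\frac1\beta\log\frac{1-x_A}{1-x_B},\qquad\alpha=\frac1\beta\log\frac{x_0(1-x_A)}{x_A(1-x_0)} .$$
The approximation $P^\approx$ of [1] equals $1-\alpha$. Let $P_N$ be the equilibrium probability of scenario A given there, and let $\vartheta_N$ be its log-odds. Define
$$\vartheta_-=\log\frac{1-e^{-(1-\alpha)\beta}}{e^{\alpha\beta}-1},$$
$$F_\varphi(\vartheta)=\sum_{y\in\beta(\mathbb Z-\varphi/2\pi)}\Bigl[e^{-\alpha y}\log(1+e^{y-\vartheta})-e^{(1-\alpha)y}\log(1+e^{\vartheta-y})\Bigr].$$

**Theorem 3.1 (Binomial limiting priors).**

**(a)** Let $x_0$ be irrational. In the Fisher game, the Bayesian game and every isoelastic game with $0<\gamma<1$,
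$$\lim_{n\to\infty}\frac1n\sum_{N\le n}P_N=P^\approx .$$

**(b)** The function $F_\varphi$ has a unique zero $\vartheta(\varphi)$. In the Bayesian game $\vartheta_N=\vartheta(2\pi Nx_0)+O(1/N)$. If $x_0$ is irrational, $P_N$ does not converge.

**(c)** In the Fisher game with irrational $x_0$, the set of limit points of $\vartheta_N$ is $[\vartheta_-,\vartheta_-+\beta]$. If instead $x_0=1/3$ and $\beta$ is small enough, the limit points are $0$ and $\pm\beta/3$. They lie strictly inside this interval, and the averages of $P_N$ tend to $1/2\ne P^\approx$.

The proof is given in Appendix B.

Part (b) proves Conjecture 4.2 of [1]. Part (c) proves Conjecture 4.1 for irrational $x_0$ and disproves it in general. It also shows that the irrationality condition cannot be dropped from Theorem 2.1(b). For the visibly oscillating example $(x_A,x_B)=(0.1,0.8)$ of [1], $x_0$ is irrational, so the long-run average is exactly $P^\approx\approx0.4772$.

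## 4 Correspondence with Bayesians

### 4.1 Delegation premium

Section 7.3 of [1] asks what a player loses by adopting someone else's policy. For a minimax player who delegates to a Bayesian, there is a closed answer.

**Theorem 4.1 (Delegation premium).** Let $\Theta$ be finite, and let the game be non-lattice and identifiable, with a unique Chernoff prior $\pi^*$. Fix a prior $w$ with positive entries. If $\rho_N(\theta)$ is the expected regret at $\theta$ of a Bayes rule for $w$, then
$$\lim_{N\to\infty}\frac{\rho_N(\theta)}{V_N}=\frac{\pi^*_\theta}{w_\theta}\,e^{-D(\pi^*\|w)} .$$
Hence $\max_\theta\rho_N(\theta)/V_N\to1$ exactly when $w$ is proportional to $\pi^*$ on the support of $\pi^*$.

**Remark.** For two scenarios with Chernoff odds $s\ge1$, the uniform prior multiplies the worst-case regret by $s^{1/(1+s)}$ in the limit. This factor is always below $4/3$.

### 4.2 One prior for all targets

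The Chernoff prior depends on the question asked. We now determine when one prior on a continuous parameter serves a whole family of questions.

Let $p_\eta=e^{\eta T-\psi(\eta)}$, with $\eta$ in a nondegenerate compact interval $I$ inside the interior of the natural parameter space. Write $\mu=\psi'$ and $\sigma=\sqrt{\psi''}$. For interior points $a<b$ of $I$, consider the Fisher game on $I\setminus(a,b)$: Player 1 must guess whether $\eta\le a$ or $\eta\ge b$, and pays $1$ for an error.

**Theorem 4.2 (Target-independent prior).** Suppose that $T$ is not concentrated on an arithmetic progression. For a continuous positive prior density $w$ on $I$, the following are equivalent.

1. In each of these games, the Bayes test for $w$ has worst-case error probability $(1+o(1))V_N$.
2. Among the balls $\{\eta:D(P_c\|P_\eta)\le u\}$ contained in the interior of $I$, the $w$-mass depends only on $u$.
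3. The density $w$ is Jeffreys' prior, $w\propto\sigma$, and either $\sigma$ or $\sigma^{4/3}$ is an affine function of $\mu$.

Up to affine changes of $T$, the families in 3 are the Gaussian location, Gamma and Tweedie $3/2$ families.

Both theorems are proved in Appendix C.

## 5 Scope and history

### 5.1 History of the approach

Exponential rates of Bayes and minimax risks go back to Chernoff [4] and to Krafft and Puri [5]. Puhalskii and Spokoiny [6] developed a general theory at this scale. The multivariate Chernoff information $C(S)$ gives the rate for excluding a hypothesis [7], and Park and Lee [8] use it for regret exponents of Bayesian decision problems. The formula $V_N=e^{-NE+o(N)}$ belongs to this line of work, and serves here as a lemma.

A rate cannot identify the limiting weights: on a finite parameter set, all positive priors have the same rate. Finer expansions are known in special cases, including those of Bahadur and Ranga Rao [9], Efron and Truax [10], and Moscarini and Smith [11]. For finite non-lattice problems governed by one pair of parameters, the limiting prior and the premium can be deduced from such expansions. The new content of Theorem 2.1 is the treatment of general parameter sets, conflicts and regrets, and the exact averaging law for lattice data. Its proof never expands the risk.

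Clarke and Barron [12] showed that Jeffreys' prior is asymptotically least favourable for entropy risk, where mutual information is the relevant quantity. In (2) that role passes to the umlaut information [3].

Our method borrows from ratio limit theorems [13] and from Gibbs conditioning [14]. The binomial formulas, and the independence of $P^\approx$ from $\gamma$, were derived heuristically in [1].

The three families of Theorem 4.2 were found by Bartlett, Grünwald, Harremoës, Hedayati and Kotłowski [15] in horizon-independent prediction. Our step from 2 to 3 is a local version of their Taylor argument. The equivalence with minimax testing is the new part.

### 5.2 Problems outside of scope

- If there are several Chernoff priors, we do not determine which mixture of them occurs.
- In ordinary point estimation $E=0$ and every point mass is a Chernoff prior, so Theorem 2.1 gives no information about the prior.
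- Assumption (R2) excludes isoelastic utilities with $\gamma>1$, and some such assumption is needed. For two scenarios and $\gamma=2$ one has $U(w)=2\sqrt{w_Aw_B}$, so the equilibrium prior is uniform for every $N$.
- Sampling without replacement, and the $1/N$ coefficient in Conjecture 4.3 of [1], are not treated.

## Appendix A Proof of the limiting prior theorem

### A.1 Geometry of the critical laws

**Notation:** Put $r_N=e^{NE}R_N$ and $v_N=e^{NE}V_N$. Write $\|\cdot\|$ for the supremum norm and $Q\phi=\int\phi\,dQ$.

The functional $U$ is finite by (R2), monotone and positively homogeneous. Hence, for continuous $f$,
$$e^{-\|f\|}U(w)\le U(we^f)\le e^{\|f\|}U(w),\qquad R_N(w)\!\int\underline p\,d\lambda\le R_{N+1}(w)\le R_N(w)\!\int\overline p\,d\lambda .\tag{4}$$
The first bound also shows that the integrand defining $R_N$ is measurable. Let $\varepsilon_N=e^{-N(E+1)}$ and $K_N=K(\varepsilon_N)=e^{o(N)}$. Hedging a nearly optimal action for a measure $u$ gives
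$$U(u+u')\le U(u)+\varepsilon_N|u|+K_N|u'|.\tag{5}$$

By (M) and dominated convergence, $\pi\mapsto g_\pi$ is continuous into $L^1(\lambda)$, and $D(Q_\pi\|P_\theta)$ is jointly continuous. So $J$ is continuous, and $C$ is continuous in the Hausdorff metric. The Chernoff priors therefore form a nonempty compact set, and the set $\mathcal Q$ of critical laws is compact in total variation.

For each $Q\in\mathcal Q$ fix a Chernoff prior $\pi$ with $Q_\pi=Q$, and define
$$z_Q(x)=\log\frac{p_\cdot(x)}{g_\pi(x)}=\ell(x)-\langle\pi,\ell(x)\rangle,$$
$$m_Q=\int z_Q\,dQ=E-D(Q\|P_\cdot),\qquad B_Q=\{\theta:m_Q(\theta)\ge0\}.$$
The Bochner integral exists by (M). Note that
$$e^Ep_\cdot(x)\,d\lambda(x)=e^{z_Q(x)}\,dQ(x).\tag{6}$$
Let $\mathcal P^+$ be the set of all priors $\pi$ with $Q_\pi\in\mathcal Q$ and $\pi(B_{Q_\pi})=1$.

**Lemma A.1.**

(i) If $\pi$ maximizes $J$ on $\Delta(S)$, then $D(Q_\pi\|P_\theta)\le C(S)$ for all $\theta\in S$.

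(ii) The set $\mathcal P^+$ is compact. On it $\langle\pi,m_{Q_\pi}\rangle\ge0$, with equality only at Chernoff priors.

(iii) In an identifiable game, every member of $\mathcal P^+$ is a Chernoff prior.

*Proof.* (i) The right derivative of $J((1-t)\pi+t\delta_\theta)$ at $t=0$ equals $D(Q_\pi\|P_\theta)-J(\pi)$, and it cannot be positive.

(ii) The conditions $Q_\pi\in\mathcal Q$ and $\int(D(Q_\pi\|P_\theta)-E)_+\,d\pi=0$ are closed, so $\mathcal P^+$ is compact.

By (i), each $B_Q$ contains a member of $\mathcal C$. Finite supersets of conflicts are conflicts, so closed supersets of members of $\mathcal C$ belong to $\mathcal C$. Thus $B_Q\in\mathcal C$. By (1), $J\le E$ on $\Delta(B_Q)$, so $C(B_Q)=E$. For $\pi\in\mathcal P^+$, identity (1) gives $\langle\pi,m_{Q_\pi}\rangle=E-J(\pi)$, and the claim follows.

(iii) Under (I1) this is immediate. Under (I2) we show that $m_Q=0$ on $B_Q$. Suppose that $m_Q(\theta)>0$. Since $B_Q\in\mathcal C$, it contains a point $\theta'$ from a different scenario. If $\pi$ maximizes $J$ on the conflict $\{\theta,\theta'\}$, then (1) gives
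$$E\le J(\pi)\le E-\langle\pi,m_Q\rangle .$$
This forces $\pi=\delta_{\theta'}$, so $J(\pi)=0$, contradicting $E>0$. ∎

### A.2 Localization of the regret

For a finite set $\Phi$ of bounded measurable functions and $\delta>0$, the *window* $W(Q,\Phi,\delta)$ is the set of laws $Q'$ with $|Q'\phi-Q\phi|<\delta$ for all $\phi\in\Phi$. Let $\hat Q_x$ be the empirical law of a sample $x$.

**Lemma A.2.** We have $\log v_N=o(N)$. Given $\Phi$ and $\delta$, let $A_N$ be the set of samples for which $\hat Q_x$ lies in no $W(Q,\Phi,\delta)$ with $Q\in\mathcal Q$. There is $c>0$ such that, for all large $N$ and all $w$,
$$e^{NE}\int_{A_N}U(wp^N_x)\,d\lambda^N\le|w|e^{-cN}.$$

*Proof.* **Lower bound:** The uniform prior on a conflict $S$ gives $V_N\ge c_S\int\min_Sp^N_x\,d\lambda^N$ with $c_S>0$. Let $\pi$ maximize $J$ on $\Delta(S)$. By Lemma A.1(i) and the law of large numbers under $Q_\pi$, the integral is at least $e^{-NC(S)-o(N)}$. The infimum of $C$ over the conflicts is $E$.

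**Domination by product densities:** Put $G_N(x)=\sup_S\min_Sp^N_x$, with the supremum taken over conflicts. The set $\{\theta:p^N_x(\theta)>G_N(x)\}$ contains no conflict. By (R1) and (R2), some action has regret at most $2\varepsilon_N$ on this set and at most $K_N$ everywhere. So every prior $\pi$ satisfies
$$U(\pi p^N_x)\le2\varepsilon_N\langle\pi,p^N_x\rangle+K_NG_N(x).\tag{7}$$

Fix $\rho>0$ and a finite $\rho$-net of $\Theta$. Let $\omega_\rho(x)$ be the modulus of continuity of $\theta\mapsto\log p_\theta(x)$ at distance $\rho$. For a conflict $S$, let $S'$ be the set of net points within $\rho$ of $S$. Choose a maximizer $\pi_{S'}$ of $J$ on $\Delta(S')$, and put
$$\hat g_{S'}=\min\{g_{\pi_{S'}}e^{\omega_\rho},\ \overline p\}.$$
Move each atom of $\pi_{S'}$ to a point of $S$ within distance $\rho$. A minimum is at most a geometric mean, so $\min_Sp^N_x\le\prod_i\hat g_{S'}(x_i)$. Therefore
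$$G_N(x)\le\sum_{S'}\prod_{i\le N}\hat g_{S'}(x_i),\tag{8}$$
where the number of terms is finite and independent of $N$. Moreover,
$$\|\hat g_{S'}-g_{\pi_{S'}}\|_{L^1}\le\int\overline p\,(1-e^{-\omega_\rho})\,d\lambda\longrightarrow0\qquad(\rho\to0).$$

**Dichotomy:** For every $\kappa>0$ there is $\rho>0$ such that each $\hat g_{S'}$ either has integral at most $e^{-E-\rho}$, or lies within $\kappa$ in $L^1$ of $g_\pi$ for some Chernoff prior $\pi$.

Otherwise, take counterexamples with $\rho\to0$. Along a subsequence $S'\to S_\infty\in\mathcal C$ and $\pi_{S'}\to\pi\in\Delta(S_\infty)$. Then $J(\pi)=C(S_\infty)\ge E$, and $\hat g_{S'}\to g_\pi$ in $L^1$. The integrals exceed $e^{-E-\rho}$, so $J(\pi)\le E$. Hence $\pi$ is a Chernoff prior, a contradiction.

**Conclusion:** Since $\kappa$ is arbitrary, (7) and (8) give $V_N\le e^{-NE+o(N)}$.

For small $\kappa$, a function $\hat g_{S'}$ of the second kind normalizes to a law in $W(Q_\pi,\Phi,\delta/2)$. By Hoeffding's inequality, its term in (8) has integral over $A_N$ at most
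$$2|\Phi|\,(e^{-E}+\kappa)^Ne^{-c_0N},$$
where $c_0>0$ depends only on $\Phi$ and $\delta$. Choose $\kappa$ so small that also $1+\kappa e^E<e^{c_0}$. Terms of the first kind have total integral at most $e^{-N(E+\rho)}$. Now apply (7) and homogeneity. ∎

### A.3 Trading observations for prior weight

Let $Z_Q$ be the support of the law of $z_Q(x)$ under $Q$. For an integer $k\ge0$, let $\Gamma^k_Q$ be the set of finite sums $\pm z_1\pm\dots\pm z_n$, with $z_i\in Z_Q$, that have $k$ more minus signs than plus signs.

A *cutoff* $\chi$ is a $[0,1]$-valued Lipschitz function of finitely many means $Q'\phi$ of bounded measurable functions. Put
$$r^\chi_N(w)=e^{NE}\int\chi(\hat Q_x)\,U(wp^N_x)\,d\lambda^N .$$

**Lemma A.3.** Let $Q\in\mathcal Q$ and $h\in\Gamma^k_Q$, and let $f$ be continuous with $f>h$ on $B_Q$. There are $c>0$ and a window around $Q$ such that every cutoff $\chi$ vanishing outside that window satisfies, uniformly in $w$,
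$$r^\chi_N(w)\le r^\chi_{N+k}(we^f)+O\bigl(r_N(w)/N+|w|e^{-cN}\bigr).$$

*Proof.* **One observation:** Fix $z\in Z_Q$ and $\varepsilon>0$. The set $\Omega=\{x:\|z_Q(x)-z\|<\varepsilon\}$ has $Q(\Omega)>0$. Take the window so small that $Q'(\Omega)/Q(\Omega)\in[e^{-\varepsilon},e^\varepsilon]$ on it. We evaluate
$$\mathcal I=e^{(N+1)E}\int\mathbf 1_\Omega(x_{N+1})\,\chi(\hat Q_x)\,U(wp^{N+1}_x)\,d\lambda^{N+1}$$
in two ways.

By symmetry, the indicator may be replaced by $\hat Q_x(\Omega)$. So $\mathcal I$ is within a factor $e^{\varepsilon}$ of $Q(\Omega)\,r^\chi_{N+1}(w)$.

On the other hand, deleting the last observation changes $\chi(\hat Q_x)$ by $O(1/N)$. Integrating first over the other observations and using (4) and (6), we get
$$\mathcal I=\int_\Omega r^\chi_N(we^{z_Q(x)})\,dQ(x)+O(r_N(w)/N).$$
This integral is within a factor $e^\varepsilon$ of $Q(\Omega)\,r^\chi_N(we^z)$.

Consequently, each of $r^\chi_{N+1}(w)$ and $r^\chi_N(we^z)$ is at most $e^{2\varepsilon}$ times the other, plus $O(r_N(w)/N)$.

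**Several observations:** Suppose that $h$ has $n$ terms. Choose $\varepsilon$ so that $h'=h+2n\varepsilon<f$ on $B_Q$, and a window that works for all $n$ terms. Apply the comparison once for each term. A term $-z$ raises the sample size by one, and a term $+z$ lowers it by one. By (4), all the error terms have the same order. Hence
$$r^\chi_N(w)\le r^\chi_{N+k}(we^{h'})+O(r_N(w)/N).\tag{9}$$

**Parameters outside the ball:** The compact set $F=\{f\le h'\}$ is disjoint from $B_Q$. For $\theta\in F$ we have $D(Q\|P_\theta)>E$, so the Donsker–Varadhan formula gives a bounded $\phi$ with $Q\phi-\log P_\theta e^\phi>E$.

By compactness there are $c\in(0,1)$ and finitely many such $\phi$ so that, for each $\theta\in F$, one of them satisfies $Q\phi-\log P_\theta e^\phi>E+3c$. Shrink the window so that $Q'\phi>Q\phi-c$ on it for all these $\phi$. Put $M=N+k$. By Markov's inequality, for every $\theta\in F$ the empirical law lies in the window with $P_\theta^M$-probability at most $e^{-M(E+2c)}$.

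Apply (5) at sample size $M$, with $u$ and $u'$ the restrictions of $we^{h'}p^M_x$ to $\Theta\setminus F$ and to $F$. Since $u\le we^fp^M_x$, integration gives
$$r^\chi_M(we^{h'})\le r^\chi_M(we^f)+e^{\|h'\|}|w|\bigl(e^{-M}+K_Me^{-2cM}\bigr).$$
Together with (9), this proves the lemma. ∎

Call a continuous function $f$ *$k$-admissible* if for every $Q\in\mathcal Q$ there is $h\in\Gamma^k_Q$ with $h<f$ on $B_Q$.

**Lemma A.4.** If $f$ is $k$-admissible, then for some $c>0$, uniformly in $w$,
$$r_N(w)\le r_{N+k}(we^f)+O\bigl(r_N(w)/N+|w|e^{-cN}\bigr).\tag{10}$$
In particular, equilibrium priors satisfy
$$\log\langle\pi_N,e^f\rangle\ge\log v_N-\log v_{N+k}-o(1).\tag{11}$$

*Proof.* Lemma A.3 assigns a window to each critical law. By compactness, choose finitely many of them, $W(Q_j,\Phi_j,\delta_j)$, such that the smaller windows of width $\delta_j/3$ cover $\mathcal Q$.

Let $\xi_j$ be a cutoff equal to $1$ on the window of width $2\delta_j/3$ and to $0$ outside the window of width $\delta_j$. Put $\chi_j=\xi_j\prod_{i<j}(1-\xi_i)$. Then $\sum_j\chi_j\le1$, with equality on $W(Q,\bigcup_j\Phi_j,\min_j\delta_j/3)$ for every $Q\in\mathcal Q$. Sum Lemma A.3 over $j$, and bound the remaining samples by Lemma A.2. This gives (10).

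For $w=\pi_N$ the error is $o(v_N)$, because $r_N(\pi_N)\sim v_N=e^{o(N)}$. Finally, homogeneity gives $r_{N+k}(\pi_Ne^f)\le v_{N+k}\langle\pi_N,e^f\rangle$. ∎

### A.4 Finding admissible functions

**Lemma A.5.** Assume the hypotheses of Theorem 2.1(a) or (b). If $f$ is continuous and $\langle\pi,f\rangle>0$ for every Chernoff prior, then $f$ is $k$-admissible for some $k$. In an identifiable non-lattice game one may take $k=0$.

*Proof.* By Lemma A.1(ii) and compactness, there is an integer $k_0\ge0$ such that
$$\langle\pi,f+k_0m_{Q_\pi}\rangle>0\qquad\text{for all }\pi\in\mathcal P^+.\tag{12}$$
In an identifiable game $k_0=0$ works, by Lemma A.1(iii).

Fix $Q\in\mathcal Q$, and let $H_Q$ be the closed linear span of $Z_Q-Z_Q$. A prior $\pi$ annihilates $H_Q$ exactly when $\langle\pi,z_Q(x)\rangle$ is almost surely constant, that is, when $Q_\pi=Q$.

We claim that some $h_0\in H_Q$ satisfies $f+k_0m_Q-h_0>0$ on $B_Q$. If not, the Hahn–Banach theorem separates this affine space of functions on $B_Q$ from the open cone of strictly positive functions. The separating functional, normalized, is a prior $\pi$ on $B_Q$ that annihilates $H_Q$ and has $\langle\pi,f+k_0m_Q\rangle\le0$. This contradicts (12).

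Since $m_Q\ge0$ on $B_Q$, there is therefore $\varepsilon>0$ with
$$h_0-km_Q\le f-\varepsilon\quad\text{on }B_Q,\qquad\text{for all }k\ge k_0.\tag{13}$$

**Non-lattice case:** The map taking $\ell(x)$ to $z_Q(x)$ is a linear isomorphism between two closed hyperplanes. So $\Gamma^0_Q$ is dense in $H_Q$. Also $m_Q-z\in H_Q$ for every $z\in Z_Q$. Hence
$$\overline{\Gamma^k_Q}=H_Q-km_Q.\tag{14}$$
By (13), the same $k=k_0$ works for every $Q$.

**Lattice case:** There is only one $Q$. With $\pi$ its chosen Chernoff prior, put $\tilde\eta=\eta-\langle\pi,\eta\rangle$. Then $z_Q(x)=m_Q+(T(x)-\tau)\cdot\tilde\eta$. Thus $h_0=u\cdot\tilde\eta$ for some $u\in\mathbb R^d$, and
$$\Gamma^k_Q=\{(n+k\tau)\cdot\tilde\eta-km_Q:\ n\in\mathbb Z^d\}.$$
By Kronecker's theorem, the points $n+k\tau$ with $k\ge k_0$ are dense in $\mathbb R^d$. Choose one close enough to $u$ and use (13). ∎

### A.5 Completing the proof

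The rate of $V_N$ is part of Lemma A.2. We show that each limit point $\pi$ named in Theorem 2.1 satisfies
$$\langle\pi,e^f\rangle\ge1\quad\text{for every continuous }f\text{ with }\min_{\pi'\in\mathcal K}\langle\pi',f\rangle>0.\tag{15}$$

**Identifiable non-lattice games:** Use Lemma A.5 and (11) with $k=0$.

**General non-lattice games:** Put $d_N=\log(v_{N+1}/v_N)$, which is bounded by (4). Since $-m_Q\le0$ on $B_Q$, equation (14) shows that every positive constant is $1$-admissible. So (11) gives $\liminf d_N\ge0$.

The averages of $d_N$ tend to $0$, because $\log v_N=o(N)$. Hence so do the averages of $|d_N|$, and those of $\sum_{i\ge0}2^{-i}|d_{N+i}|$. This last sequence is nonnegative, so it tends to $0$ along a set of density one. Along that set $v_{N+k}/v_N\to1$ for every $k$. Lemma A.5 and (11) now give (15).

**Lattice games:** Take $k$ from Lemma A.5 and average (11) over $N\le n$. The right side telescopes and tends to $0$. By Jensen's inequality, the left side is at most $\log\langle\frac1n\sum_{N\le n}\pi_N,e^f\rangle$. This gives (15).

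Finally, suppose that $\pi\notin\mathcal K$. Choose a continuous $f$ with $\langle\pi,f\rangle<0<\min_{\pi'\in\mathcal K}\langle\pi',f\rangle$. For small $t>0$ we have $\langle\pi,e^{tf}\rangle<1$, contradicting (15). ∎

## Appendix B Proof of the Binomial limiting priors

**Part (a):** By (3), the Chernoff prior is $(1-\alpha,\alpha)$ and the critical mean is $x_0$. Apply Theorem 2.1(b).

**Stirling's formula:** Let $b_k$ be the $\mathrm{Binom}(N,x_0)$ probabilities, extended by zero to $k\in\mathbb Z$, and let $y_k=\beta(k-Nx_0)$. The probabilities of $k$ successes in the two scenarios are
$$p_k(A)=e^{-NE}b_ke^{-\alpha y_k},\qquad p_k(B)=e^{-NE}b_ke^{(1-\alpha)y_k}.$$
With $c_N=\sqrt{2\pi Nx_0(1-x_0)}$ we have, uniformly in $k$,
$$c_Nb_k=1+O\bigl((1+y_k^2)/N\bigr).\tag{16}$$
For $|y_k|\le\sqrt N$ this follows from Stirling's formula. Otherwise it follows from the boundedness of $c_Nb_k$.

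**Part (b):** Let $P$ be the prior weight of A and $\vartheta$ its log-odds. In the Bayesian game,
$$\frac{dR_N}{dP}=\sum_k\Bigl[p_k(A)\log(1+e^{y_k-\vartheta})-p_k(B)\log(1+e^{\vartheta-y_k})\Bigr].$$
This is strictly decreasing in $\vartheta$ and vanishes at $\vartheta_N$. Both terms in the summand of $F_\varphi$ decay exponentially in $|y|$. So (16) gives, locally uniformly in $\vartheta$,
$$c_Ne^{NE}\,\frac{dR_N}{dP}=F_{2\pi Nx_0}(\vartheta)+O(1/N).$$

The function $F_\varphi(\vartheta)$ is jointly smooth and periodic in $\varphi$. It has negative $\vartheta$-derivative and runs from $+\infty$ to $-\infty$. Its zero $\vartheta(\varphi)$ is therefore unique, continuous and bounded, and the derivative near the zero is bounded away from $0$. This proves the expansion.

Put $\xi_m=\alpha-2\pi im/\beta$. We use the integral $\int_{\mathbb R} e^{-\xi y}\log(1+e^y)\,dy=\pi/(\xi\sin\pi\xi)$, valid for $0<\operatorname{Re}\xi<1$. Poisson summation gives
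$$F_\varphi(\vartheta)=\frac\pi\beta\sum_{m\in\mathbb Z}\frac{e^{-\xi_m\vartheta}}{\sin\pi\xi_m}\Bigl(\frac1{\xi_m}-\frac{e^\vartheta}{1-\xi_m}\Bigr)e^{im\varphi}.$$
So $F_\varphi=0$ is the fixed point equation of [1, Appendix D], in the form written there with $C_A$ and $C_B$. (The expanded form printed there has a sign slip in one sine.)

If $x_0$ is irrational and $P_N$ converges, then $\vartheta(\varphi)$ is a constant $\vartheta$. All the Fourier coefficients then vanish, so $e^\vartheta=(1-\xi_m)/\xi_m$ for every $m$. This is impossible.

**Part (c):** By [1, Theorem 4.1], the Fisher prior has $\vartheta_N=y_{k^*}$, where $k^*$ is the least $k$ with $\sum_{i\le k}p_i(B)>\sum_{i>k}p_i(A)$. (If equality holds at $k^*-1$, every value in $[y_{k^*-1},y_{k^*}]$ gives an equilibrium. This does not affect what follows.)

The ratio of the two sums increases with $k$. For bounded $y_k$, estimate (16) and geometric summation show that it equals $e^{y_k-\vartheta_-}(1+O(1/N))$. Hence
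$$\vartheta_--O(1/N)\le\vartheta_N\le\vartheta_-+\beta+O(1/N).$$
Moreover, if a point of the lattice $\beta(\mathbb Z-Nx_0)$ lies in a fixed compact subset of $(\vartheta_-,\vartheta_-+\beta)$ and $N$ is large, then $\vartheta_N$ is that point. For irrational $x_0$, the density of $Nx_0$ modulo $1$ gives the first claim.

Now let $x_A,x_B\to1/3$ with $x_0=1/3$. This is arranged by taking the two coins at equal relative entropy from the coin of bias $1/3$. Taylor expansion of (3) gives
$$\alpha=\frac12+\frac{(1-2x_0)\beta}{24}+O(\beta^2)=\frac12+\frac\beta{72}+O(\beta^2),$$
and therefore
$$\vartheta_-=\log\frac{1-\alpha}\alpha-\frac\beta2+O(\beta^2)=-\frac{5\beta}9+O(\beta^2).$$
For small fixed $\beta$, the sequence $\vartheta_N$ thus eventually cycles through $0$, $-\beta/3$ and $\beta/3$. The corresponding probabilities have mean $1/2\ne1-\alpha$. ∎

## Appendix C Proofs of the correspondence with Bayesians

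### C.1 Delegation premium

We prove Theorem 4.1. For a fixed positive vector $w$ we have $r_N(w)\ge v_N\min_\theta w_\theta$, so the error in (10) is $o(r_N(w))$. By Lemma A.5,
$$\liminf_N\frac{R_N(we^f)}{R_N(w)}\ge1\qquad\text{whenever }\langle\pi^*,f\rangle>0 .$$
For arbitrary $f$, apply this to $f-\langle\pi^*,f\rangle+\varepsilon$ at $w$, and to $-f+\langle\pi^*,f\rangle+\varepsilon$ at $we^f$. Letting $\varepsilon\to0$ gives $R_N(we^f)/R_N(w)\to e^{\langle\pi^*,f\rangle}$. With $\mathbf 1$ the vector of ones, this means
$$\frac{R_N(w)}{R_N(\mathbf 1)}\to\prod_\theta w_\theta^{\pi^*_\theta}.$$

The limit is maximized over priors at $\pi^*$. If $\pi_N\to\pi$ along a subsequence, then eventually $R_N(\pi_N)\le R_N(\pi+\varepsilon\mathbf 1)$. Together with $V_N\ge R_N(w)$ for all positive priors $w$, this shows that $V_N/R_N(\mathbf 1)$ tends to that maximum. Consequently, for every positive vector $w$,
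$$\frac{R_N(w)}{V_N}\to\prod_{\theta:\,\pi^*_\theta>0}\Bigl(\frac{w_\theta}{\pi^*_\theta}\Bigr)^{\pi^*_\theta}.\tag{17}$$

A Bayes rule for $w$ satisfies $\langle u,\rho_N\rangle\ge R_N(u)$ for all $u\ge0$, with equality at $u=w$. Hence, for $0<t<w_\theta$,
$$\frac{R_N(w+t\delta_\theta)-R_N(w)}t\le\rho_N(\theta)\le\frac{R_N(w)-R_N(w-t\delta_\theta)}t .$$
Divide by $V_N$, let $N\to\infty$, and then let $t\to0$. The limit is the partial derivative of the right side of (17), as claimed.

Finally, $D(\pi^*\|w)\le\log\max_\theta(\pi^*_\theta/w_\theta)$, with equality exactly when $\pi^*/w$ is constant on the support of $\pi^*$. ∎

### C.2 Target-independent prior

We prove Theorem 4.2. For $a<b$, let $c$ be as in (3). Equivalently, $c$ is the point of $(a,b)$ with $D(P_c\|P_a)=D(P_c\|P_b)$. We show that each of the three statements is equivalent to the balance equation
$$w(a)\,\frac{c-a}{\mu(c)-\mu(a)}=w(b)\,\frac{b-c}{\mu(b)-\mu(c)}\qquad\text{for all interior }a<b.\tag{18}$$

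**Statement 1 and the balance equation:** Let $\bar T$ be the sample mean of $T$. By monotone likelihood ratios, a threshold test on $\bar T$ has its worst errors at $a$ and $b$. Apply this to the Bayes test for the two-point prior (3). By Theorem 4.1, $V_N$ is asymptotic to the value of the game on $\{a,b\}$.

The Bayes test for $w$ is also a threshold test on $\bar T$. Uniformly for $\bar T$ in compact subsets of $(\mu(a),\mu(b))$, Laplace's method at an endpoint gives
$$\int_{\eta\le a}w\,p^N_x\,d\eta\sim\frac{w(a)\,p^N_x(a)}{N(\bar T-\mu(a))},\qquad\int_{\eta\ge b}w\,p^N_x\,d\eta\sim\frac{w(b)\,p^N_x(b)}{N(\mu(b)-\bar T)} .$$
So its threshold for $\bar T$ tends to $\mu(c)$. Its threshold for $p^N_x(b)/p^N_x(a)$ tends to $\tilde w_a/\tilde w_b$, where
$$\tilde w_a=\frac{w(a)}{\mu(c)-\mu(a)},\qquad\tilde w_b=\frac{w(b)}{\mu(b)-\mu(c)} .$$
Squeeze this test between two-point Bayes tests with nearby fixed odds. By Theorem 4.1, it is asymptotically minimax exactly when $\tilde w\propto\pi^*$. By (3), this is (18).

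**Statement 2 and the balance equation:** For fixed $u>0$, the centres $c$ whose ball $[a,b]$ lies in the interior of $I$ form an interval. Differentiating $D(P_c\|P_a)=D(P_c\|P_b)=u$ gives
$$\frac{\partial a}{\partial c}=\psi''(c)\frac{c-a}{\mu(c)-\mu(a)},\qquad\frac{\partial b}{\partial c}=\psi''(c)\frac{b-c}{\mu(b)-\mu(c)} .$$
Thus (18) says that $\partial_c\int_a^bw\,d\eta=0$. Every interior pair $a<b$ bounds such a ball, so statement 2 is equivalent to (18).

**From 2 to 3:** As $u\to0$, the mass of the ball is asymptotic to $2\sqrt{2u}\,w(c)/\sigma(c)$. Hence $w\propto\sigma$.

Introduce the arc length $t$ by $dt=\sigma\,d\eta$, and put $\kappa=d\sigma/d\mu=d\log\sigma/dt$. For fixed $c$, define
$$\zeta=\operatorname{sign}(\eta-c)\sqrt{2D(P_c\|P_\eta)},\qquad Y=\frac{\mu(\eta)-\mu(c)}{\sigma(\eta)},\qquad j=\frac{dt}{d\zeta}.$$
Since $dD/dt=Y$ and $dY/dt=1-\kappa Y$, we have
$$j=\frac\zeta Y,\qquad\frac{dY}{d\zeta}=j-\kappa\zeta.\tag{19}$$
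The mass of the ball is a fixed multiple of $\int_{|\zeta|\le\sqrt{2u}}j\,d\zeta$. So the even Taylor coefficients of $j$ do not depend on $c$.

Let $\kappa_0$ and $\kappa_1$ be the values of $\kappa$ and $d\kappa/dt$ at $c$. Equations (19) give
$$j=1+\frac{\kappa_0}3\zeta+\frac{\kappa_0^2+3\kappa_1}{12}\zeta^2+\cdots .$$
Hence $\Lambda=\kappa^2+3\,d\kappa/dt$ is constant. Using this to eliminate the higher derivatives of $\kappa$, we obtain from (19)
$$\kappa=\kappa_0+\kappa_1\zeta-\frac{\kappa_0\kappa_1}6\zeta^2-\Bigl(\frac{\kappa_0^2\kappa_1}{108}+\frac{\kappa_1^2}{36}\Bigr)\zeta^3+\cdots,$$
$$\frac Y\zeta=1-\frac{\kappa_0}3\zeta+\Bigl(\frac{\kappa_0^2}{36}-\frac{\kappa_1}4\Bigr)\zeta^2+\Bigl(\frac{\kappa_0^3}{270}+\frac{\kappa_0\kappa_1}{15}\Bigr)\zeta^3+\cdots .$$
At the next order, the $\zeta^4$ coefficient of $j$ is
$$\frac{\Lambda^2}{864}+\frac{\Lambda\kappa_1}{81}.$$

So either $\Lambda=0$ or $d\kappa/dt$ is constant. In the first case $\sigma^{4/3}$ is affine in $\mu$, because $d^2\sigma^{4/3}/d\mu^2=\frac49\sigma^{-2/3}\Lambda$. In the second case $\kappa^2=\Lambda-3\,d\kappa/dt$ is constant, so $\sigma$ is affine in $\mu$.

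**From 3 to the balance equation:** Integrate $d\mu/d\eta=\sigma^2$. Equation (18) is unaffected by translating or reflecting $\eta$, and by adding an affine function to $\psi$. This leaves three cases, each with a constant $k>0$.

- If $\psi=k\eta^2$, then $w$ is constant and (18) is immediate.
- If $\psi=-k\log\eta$, take $w=1/\eta$. Both sides of (18) equal $c/k$.
- If $\psi=k/\eta$, take $w=\eta^{-3/2}$. Then $c=\sqrt{ab}$, and both sides equal $c^2/\bigl(k(\sqrt a+\sqrt b)\bigr)$. ∎
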